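# Lower Bounds for Phase I–Phase II Algorithms That Use Primal Search Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Combined phase I–phase II algorithms of primal type move along a linear combination of three projected vectors: the gradients of the objective, of the infeasibility, and of the barrier. We show that, if each step changes the variables by at most a constant factor, no choice of the three coefficients gives $O(\sqrt n)$ iterations per bit from a general starting point. The coefficients may have either sign and may be chosen with full knowledge of the problem. For large $n$, a small constant $\delta$, and $2^{-\delta n^{1/3}}\le\varepsilon\le n^{-2}$, we construct a linear program with $n$ variables on which every such method needs $\Omega(n^{2/3}\ln(1/\varepsilon))$ iterations to reduce the infeasibility by the factor $\varepsilon$.

If one convex quadratic constraint is allowed, the restriction on the steps can be dropped. Then $\Omega(nt)$ iterations are needed to halve the infeasibility from a starting point with $O(t+\ln n)$ bits, and this is tight for $t\ge\ln n$. On the same examples, a classical method that uses a fourth direction needs only $O(\sqrt n)$ iterations per bit.

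## 1. Introduction

Many interior-point algorithms for linear programming differ only in how they combine a few vectors. After the current iterate is scaled to the vector $e$ of ones, they project the cost $c$ and the vector $e$ into the null space of the constraints, and move along a combination of the projections $c_p$ and $e_p$ (see Gonzaga [8] and den Hertog and Roos [9]). Examples are affine scaling, the standard-form variants of Karmarkar's method [11], the Newton barrier method, and the potential reduction methods of Gonzaga [7], Freund [6] and Ye [17]. When no feasible point is known, the combined phase I–phase II algorithms of Anstreicher [2] and Todd [15] add a third vector $\xi_p$, the projected gradient of the infeasibility.

Todd's algorithm needs $O(n)$ iterations per bit, whereas the same vectors give $O(\sqrt n)$ from a well-centered point. He left open whether a combined algorithm can attain the better rate when given only a primal starting point and a lower bound. That rate is attainable by other means. Ye, Todd and Mizuno [18] pass to a self-dual problem, and Nesterov and Nemirovskii [12] follow an auxiliary path defined by the starting point. We ask whether it is attainable with the three primal directions themselves, through better lower bounds, another potential function, or a different balance between the phases.

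We give two negative answers. Both hold for every sequence of coefficients, however it is computed.

For linear programming we assume that no step changes a variable by more than a fixed factor. This covers the step used in Todd's analysis, and any step in a Dikin ellipsoid of fixed radius less than one. Then order $n^{2/3}$ iterations per bit are necessary, for up to order $n^{1/3}$ bits (Theorems 5.1 and 5.2). This remains so when the feasible region is bounded and every feasible solution is componentwise at most twice the starting point.

With $n$ linear inequalities and one convex quadratic inequality, we need no assumption on the steps, and order $n$ iterations are necessary per bit of the starting point (Theorem 3.1). This matches the classical upper bound. Hence the restriction to primal directions costs a factor of order exactly $\sqrt n$ in that bound.

The closest earlier results concern particular algorithms. Anstreicher [3] showed that Karmarkar's method with exact line search can take order $\ln(n/\varepsilon)$ iterations. Powell [13] used a polygon with many sides to show that it can take order $n$, and Ji and Ye [10] developed his example for algorithms based on Karmarkar's potential function. For those algorithms their bounds exceed $n^{2/3}$, but they do not apply to a method that is free to choose its direction and recenter. Todd and Ye [16] give a lower bound for long-step primal-dual methods. The bounds of Deza, Nematollahi and Terlaky [5] and of Allamigeon et al. [1] apply to path-following methods, and so cannot exceed $\sqrt n$ per bit.

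We borrow the polygon from Powell and the repetition of constraints from [5]. Our invariant is expressed in the Legendre coordinates studied by Bayer and Lagarias [4]. The new difficulty is that a method may use $\xi_p$, with either sign, to cancel the force that drives it along the boundary. Our examples are built to prevent this.

Section 2 defines primal steps and derives the equations that all of them satisfy. Section 3 treats the quadratic example, for which the proof is short. Section 4 constructs the linear program and analyzes one step, and section 5 counts the iterations. Section 6 compares the results with known upper bounds.

Three limitations should be noted. The method must work on the problem as given, with its logarithmic barrier. The number of bits refers to the precision or to a single entry of the data, and not to the total length of the input, which exceeds $n$. Finally, for linear programming we do not treat unrestricted steps, and we do not close the gap between the exponents $2/3$ and $1$.

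## 2. Primal steps and hidden directions

As in [15], the problem is

$$
\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\quad \xi^Tx=0,\quad x\ge0,
$$

and we are given $x^0>0$ with $Ax^0=b$ and $\xi^Tx^0>0$. The iterates lie in $Q:=\{x: Ax=b,\ x>0\}$, and $\xi^Tx$ is their infeasibility. Let $\mathcal N$ be the null space of $A$, and let $g(x)$ and $H(x)$ be the gradient and Hessian of $\Phi(x):=-\sum_j\ln x_j$.

A step from $x\in Q$ to $x^+=x+\Delta\in Q$ is *primal* if there are real numbers $\alpha,\beta,\gamma$ with

$$
h^T\big(H(x)\Delta+\alpha g(x)+\beta c+\gamma\xi\big)=0\quad\text{for all }h\in\mathcal N. \tag{1}
$$

Put $d_j:=\Delta_j/x_j$. If we scale $x$ to $e$ and let the subscript $p$ denote projection into the scaled null space, then (1) reads

$$
d=\alpha e_p-\beta c_p-\gamma\xi_p. \tag{2}
$$

The step is *$M$-bounded* if $1/M\le x_j^+/x_j\le M$ for all $j$. The solution of the direction-finding subproblem of [15] has the form (2), and the step of length $1/2$ analyzed there is 2-bounded.

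Definition (1) also makes sense for a barrier $\Phi$ on any open convex set $Q$, with $\mathcal N$ the space of all directions. The following observation explains why the class is natural.

**Proposition 2.1.** Suppose $\Delta$ is computed from the restrictions of $H(x)$, $g(x)$, $c$ and $\xi$ to $\mathcal N$, together with any list of scalars, by a rule that commutes with invertible linear changes of coordinates in $\mathcal N$. Then the step is primal.

**Proof.** Give $\mathcal N$ the inner product $H(x)$, and let $W$ be the span of the vectors representing $g(x)$, $c$ and $\xi$. The reflection that fixes $W$ and negates its orthogonal complement preserves the input of the rule. It therefore fixes $\Delta$, so $\Delta\in W$. ∎

Call $h\in\mathcal N$ *hidden* if $c^Th=\xi^Th=0$. A linear function on $\mathcal N$ vanishes on the hidden directions exactly when it is a combination of $c$ and $\xi$. Hence a step is primal if and only if, for some $\alpha$,

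$$
h^T\big(H(x)\Delta+\alpha g(x)\big)=0\quad\text{for all hidden }h. \tag{3}
$$

For (P), with $w_j:=d_j-\alpha$, this becomes

$$
\sum_j h_jw_j/x_j=0\quad\text{for all hidden }h. \tag{4}
$$

**Lemma 2.1.** For a primal step in (P) with $\alpha>-1$, and any hidden $h$,

$$
\sum_j\frac{h_j}{x_j^+}=\frac1{1+\alpha}\sum_j\frac{h_j}{x_j}+\frac1{(1+\alpha)^2}\sum_j\frac{h_jw_j^2}{x_j^+}. \tag{5}
$$

**Proof.** Multiply the identity

$$
\frac1{1+d_j}=\frac1{1+\alpha}-\frac{w_j}{(1+\alpha)^2}+\frac{w_j^2}{(1+\alpha)^2(1+d_j)}
$$

by $h_j/x_j$, sum over $j$, and use (4). ∎

Our examples have $c=0$, so the difficulty lies in phase I. The proofs use only (3) for two hidden directions. They are therefore unchanged if further independent variables, carrying any objective, are appended.

## 3. A quadratic constraint

Let $n\ge2$, and let $Q$ be the set of $(y,u,\theta)\in\mathbb R^3$ with

$$
r:=1-y^2-u^2-\theta^2>0,\qquad u>0,\qquad \tfrac12-\theta>0.
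$$

The second constraint is listed $n$ times, so that $\Phi=-\ln r-n\ln u-\ln(\frac12-\theta)$. The infeasibility is $\frac12-\theta$. Thus the feasible set is a half-disc, and the $y$- and $u$-directions are hidden.

For an integer $t\ge4$ we start at $\theta=0$ and $u=2^{-t}$, with $y>0$ chosen so that $u^2/n\le r\le 2u^2/n$. There is such a $y$ with $O(t+\ln n)$ bits.

**Theorem 3.1.** From this starting point, every sequence of primal steps needs at least $n(t-3)/30$ steps to halve the infeasibility.

**Proof.** Define

$$
D:=2u^2/n-r,\qquad V:=u^2+\theta^2+nr.
$$

We claim that if $D\ge0$ and $V\le1/16$, then after any primal step

$$
D^+\ge0,\qquad V^+\le(1+41/n)V. \tag{6}
$$

Note first that $y^2\ge1-V$, so $|y|\ge u$. Put $\rho:=-2(y\Delta y+u\Delta u+\theta\Delta\theta)$. Then

$$
r^+=r+\rho-\|\Delta\|^2.
$$

For the two hidden directions, (3) gives

$$
y\Big(\alpha-\frac\rho r\Big)+\Delta y=0,\qquad
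\frac2r\Big[u\Big(\alpha-\frac\rho r\Big)+\Delta u\Big]+\frac nu\Big(\frac{\Delta u}u-\alpha\Big)=0.
$$

Eliminating $\alpha$, and writing $\chi:=\Delta u/u+\Delta y/y$, we find

$$
\rho=4u\,\Delta u/n-D\chi. \tag{7}
$$

Here $0\le D\le2u^2/n$ and $|\chi|\le\sqrt2\,\|\Delta\|/u$. By (7) and the inequality $1+\chi\ge-\chi^2/4$,

$$
D^+=D(1+\chi)+\frac2n(\Delta u)^2+\|\Delta\|^2\ \ge\ -\frac{\|\Delta\|^2}n+\|\Delta\|^2\ \ge\ 0.
$$

Equation (7) also gives $n|\rho|\le7u\|\Delta\|$. Therefore

$$
V^+-V\le9\sqrt V\,\|\Delta\|-(n-1)\|\Delta\|^2\le\frac{81V}{4(n-1)}\le\frac{41V}n,
$$

which proves (6).

Initially $D\ge0$ and $V\le3\cdot4^{-t}$. Halving the infeasibility requires $\theta\ge1/4$, and hence $V>1/16$. If $V$ first exceeds $1/16$ after $k$ steps, then (6) gives $\exp(41k/n)\ge4^t/48\ge4^{t-3}$. The result follows. ∎

The proof rests on a balance. A step of length $\|\Delta\|$ loses $\|\Delta\|^2$ of the slack $r$ to curvature. By (7), it recovers only $O(u\|\Delta\|/n)$, whatever coefficients are used.

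## 4. Linear constraints

Replacing the sphere by tangent planes would be too expensive, since a grid that takes $T$ steps to cross has about $T^2$ planes. We use a polygon instead, and place it entirely in the hidden variables. The repeated constraint both drives the iterate along the polygon and forms the only link between the polygon and the infeasibility.

Fix $M\ge2$. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le CY$ with $C$ depending only on $M$. The constant $\delta\le1/10$ is chosen small in terms of these constants, and then $n$ is taken large in terms of $M$ and $\delta$.

Let $t$ be an integer with $1\le t\le\delta n^{1/3}$, and set

$$
N:=\lfloor n^{2/3}\rfloor,\qquad K:=\sqrt N,\qquad S:=2^{2t+1}N,
$$

$$
\mathcal A:=\{2^j(N+i):\ 0\le i<N,\ 0\le j\le2t+1\}.
$$

Let $m:=|\mathcal A|=(2t+2)N$, $F:=n-m-3$ and $B:=N\ln N+m$. Then

$$
NK\le n\le2NK,\qquad F\ge n/2,\qquad B\le5\delta n.
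$$

The $n$ variables of (P) are the following affine functions of $(s,y,\theta)\in\mathbb R^3$:

$$
\begin{aligned}
&x_a:=y-2as+a^2\quad(a\in\mathcal A),\qquad u:=s-\theta\quad(F\text{ copies}),\\
&v:=16S^2-y,\qquad \theta,\qquad \zeta:=3S-\theta.
\end{aligned}\tag{8}
$$

The equations $Ax=b$ express the other variables in terms of $\theta$, $v$ and one copy of $u$. Their entries are integers with $O(t+\ln n)$ bits. The infeasibility $\xi^Tx$ is the artificial variable $\zeta$.

The problem has a feasible solution with all variables except $\zeta$ positive, namely $(s,y,\theta)=(3.5S,13S^2,3S)$. On $Q$ we have $s>0$ and $y<16S^2$. Since $S\in\mathcal A$ and $\max\mathcal A<2S$, it follows that every variable is at most $20S^2$ on $Q$.

The starting point is

$$
s_0:=2^{t+1}N,\qquad y_0:=s_0^2+1,\qquad \theta_0\in(0,1].
$$

The inequalities $x_a\ge0$ are tangents to the parabola $y=s^2$. For real $\lambda$, the direction $(\Delta s,\Delta y,\Delta\theta)=(-\frac12,-\lambda,0)$ is hidden, and we call it $h^\lambda$. Put

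$$
f:=F/u,\qquad G:=\sum_a1/x_a,\qquad \hat G:=G-1/v,
$$

$$
\Gamma(\lambda):=\sum_j\frac{h^\lambda_j}{x_j}=\sum_a\frac{a-\lambda}{x_a}-\frac f2+\frac\lambda v=\Gamma(0)-\lambda\hat G. \tag{9}
$$

We call a point *trapped* if $\Gamma(0)>0$. The starting point is trapped: since $s_0\in\mathcal A$ and $x_{s_0}=1$, we have $\Gamma(0)\ge s_0-n/(s_0-1)>0$.

Our measure of progress is the zero $\mu$ of $\Gamma$. By Lemma 2.1, it moves only through the quadratic terms in (5). We will show that long steps must increase it, although it cannot get much beyond $s$.

Consider a trapped point with $2N\le s\le S$. Divide $s,\theta,u,\lambda$ and all $a$ by the current value of $s$, and divide $y,v$ and all $x_a$ by its square. This changes neither $d$ nor $\alpha$. **In the estimates below we may therefore take $s=1$.** Since $\theta>0$, we then have $u<1$, so

$$
f\ge n/2\ge B.
$$

Write $z_a:=a-1$ and $r:=y-1$, so that $x_a=r+z_a^2$. The $z_a$ extend to both ends of $[-\frac12,\frac12]$, and in that interval their spacing lies between $1/(4N)$ and $3/(2N)$. Comparison with an integral gives, for $1/N\le\lambda\le\frac12$,

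$$
\sum_a\frac1{\lambda^2+z_a^2}\lesssim\frac N\lambda+m,\qquad
\sum_a\frac{|z_a|}{\lambda^2+z_a^2}\lesssim B. \tag{10}
$$

Some $|z_a|$ is at most $1/N$, so $r>-1/N^2$. Define

$$
\ell:=\max\Big\{\sqrt{\max\{r,0\}},\ 10/N\Big\}.
$$

Call $a$ *near* if $|z_a|\le\ell$, and *far* otherwise. Then $x_a\le2\ell^2$ for near $a$, and $x_a\ge(\ell^2+z_a^2)/3$ for far $a$.

**Lemma 4.1.** At a trapped point with $2N\le s\le S$, normalized as above:

a) $\ell\lesssim1/K$, $v\ge1$, and $G\gtrsim N/\ell\gtrsim n$. Hence $G/2\le\hat G\le G$, and $\Gamma$ has a unique zero $\mu$, which is positive.

b) $\sum_{\rm far}|z_a|/x_a\lesssim B$.

c) With $q:=f/(2\hat G)$, we have $|1-\mu-q|\le2\ell+q/4$.

d) There is a constant $C_1$ such that, if $\ell>10/N$, then $G\lesssim N/\ell$ and $q\ge K\ell/C_1$.

**Proof.** Suppose that $r\ge\lambda^2$, where $\lambda=C_0/K$. By (10),

$$
\sum_a\frac a{x_a}\le\sum_a\frac{1+|z_a|}{\lambda^2+z_a^2}\lesssim\frac n{C_0}+\delta n.
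$$

For a large constant $C_0$ and small $\delta$, the left side is then less than $n/4\le f/2$. This contradicts $\Gamma(0)>0$. Thus $\ell\lesssim1/K$. In particular $y\le2$, and so $v\ge1$.

By the spacing of the $z_a$, each of the intervals

$$
[-\ell,-3\ell/5],\qquad[-\ell/5,\ell/5],\qquad[3\ell/5,\ell] \tag{11}
$$

contains at least $N\ell/10$ of them. Hence $G\ge N/(20\ell)\gtrsim NK$, and (a) follows. Part (b) follows from (10).

For (c), evaluate (9) at $\lambda=1$ to obtain

$$
1-\mu=q-\frac1{\hat G}\Big(\sum_a\frac{z_a}{x_a}+\frac1v\Big).
$$

The near terms contribute at most $\ell G/\hat G\le2\ell$ in absolute value. The others contribute $\lesssim B/\hat G=2qB/f\lesssim\delta q$, which is at most $q/4$ for small $\delta$.

In (d) we have $r=\ell^2$. By (10) and (a), $G\lesssim N/\ell+m\lesssim N/\ell$. Hence $q\ge n/(4G)\gtrsim K\ell$. ∎

We can now analyze a step. In the original units, define

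$$
U:=\min\{\mu,\ (1-\kappa)s\},\qquad \kappa:=C_2/K,
$$

where the constant $C_2$ is fixed in the next proof.

**Theorem 4.1.** Consider an $M$-bounded primal step from a trapped point with $2N\le s\le S$, and let $p:=s^+-s$. Then the new point is trapped, $|p|\le s/2$, and $0<U^+<s^+$. Moreover,

$$
U^+\ \ge\ U+\frac{Np^2}{Cs}-\frac{Cs}N, \tag{12}
$$

where $C$ depends only on $M$.

**Proof.** All the assertions are homogeneous, so we take $s=1$.

Equation (4) for the hidden direction $h^0-h^1$ gives

$$
(1+\alpha)\hat G=\sum_a\frac{1+d_a}{x_a}-\frac{1+d_v}v.
$$

The right side lies between $G/M-M$ and $MG$, and so does $\hat G^+$. Since $G\gtrsim n$,

$$
\frac1{2M}\le1+\alpha\le2M,\qquad \frac G{2M}\le\hat G^+\le MG. \tag{13}
$$

In particular $\mu^+$ is defined, and $|w_j|\le2M$ for all $j$.

Next we compare the $w_j$ with each other. Let $\rho:=\Delta y-2p$. Then $w_a=P(z_a)/x_a$, where

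$$
P(z):=\rho-2pz-\alpha(r+z^2).
$$

Set $\sigma:=\sup_z|P(z)|/(\ell^2+z^2)$. Taking $z\to\infty$, $z=\pm\ell$ and $z=0$ shows that $|\alpha|\le\sigma$, $|p|\le\sigma\ell$ and $|\rho|\le2\sigma\ell^2$. It follows that

$$
|w_v|\lesssim\sigma,\qquad |w_a|\le3\sigma\quad\text{for far }a.
$$

Form at least $N\ell/10$ disjoint triples of the $z_a$, each with one member in each of the intervals (11). By Lagrange interpolation, every triple has a member with $|P(z_a)|\gtrsim\sigma\ell^2$, and thus with $|w_a|\gtrsim\sigma$. Consequently

$$
\sigma\lesssim1,\qquad |p|\le\sigma\ell\lesssim\ell,\qquad
E:=\sum_{\rm near}\frac{w_a^2}{x_a}\gtrsim\frac{N\sigma^2}\ell. \tag{14}
$$

In particular $|p|\le1/2$.

Equation (4) for $h^1$ reads

$$
\frac f2\,w_u=\sum_a\frac{z_aw_a}{x_a}+\frac{w_v}v.
$$

We apply the Cauchy–Schwarz inequality to the near terms and Lemma 4.1(b) to the far terms. This gives $f|w_u|\lesssim\ell\sqrt{GE}+\sigma B$. Since $G/f\le1/q$ and $B\le f$,

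$$
fw_u^2\lesssim\ell^2E/q+\sigma^2B. \tag{15}
$$

Now apply Lemma 2.1 to $h^\mu$. We have $\Gamma(\mu)=0$ and $\Gamma^+(\mu)=\hat G^+(\mu^+-\mu)$, so

$$
(1+\alpha)^2\hat G^+(\mu^+-\mu)=\sum_a\frac{(a-\mu)w_a^2}{x_a^+}-\frac{Fw_u^2}{2u^+}+\frac{\mu w_v^2}{v^+}. \tag{16}
$$

The last term is nonnegative. We distinguish two cases.

*Case 1: $q<K\ell/C_1$.* By Lemma 4.1(d), $\ell=10/N$. Thus $|p|\lesssim1/N$ and $q\lesssim1/K$, and Lemma 4.1(c) gives $|1-\mu|\lesssim1/K$. The first two terms on the right of (16) are therefore, in absolute value,

$$
\lesssim\ G/K+\ell G+B+f\ \lesssim\ G/K,
$$

where we used $B\le f\le2qG$. By (13), $1-\mu^+\lesssim1/K$.

We choose $C_2$ so large that this implies $\mu^+\ge(1-\kappa)s^+$. Then $\mu^+>0$ and

$$
U^+=(1-\kappa)s^+\ge U-|p|.
$$

Both $|p|$ and $Np^2$ are $\lesssim1/N$, so (12) holds.

*Case 2: $q\ge K\ell/C_1$.* For large $n$, Lemma 4.1(c) gives $1-\mu\ge q/2+\ell$. Hence $a-\mu\ge q/2$ for near $a$, and $a-\mu\ge-|z_a|$ for far $a$.

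The near terms in (16) sum to at least $qE/(2M)$. By Lemma 4.1(b) and (15), the negative terms in (16) have total size

$$
\lesssim\ \ell^2E/q+\sigma^2B\ \lesssim\ (K^{-2}+\delta)\,qE.
$$

Here the last inequality uses $qE\gtrsim NK\sigma^2\gtrsim n\sigma^2$, which follows from (14). For small $\delta$ and large $n$, the right side of (16) is thus at least $qE/(4M)$. By (13),

$$
\mu^+-\mu\gtrsim qE/G\ge0. \tag{17}
$$

In particular $\mu^+>0$. It remains to show that both $\mu^+$ and $(1-\kappa)s^+$ are at least the right side of (12).

Consider $\mu^+$ first. If $\ell=10/N$, then $Np^2\lesssim1/N$, and $\mu^+\ge\mu\ge U$ suffices. Otherwise (17), (14) and Lemma 4.1 give

$$
\mu^+-U\ \ge\ \mu^+-\mu\ \gtrsim\ q\sigma^2\ \gtrsim\ Kp^2/\ell\ \gtrsim\ Np^2.
$$

Now consider $(1-\kappa)s^+$. If $K\ell/C_1\le4\kappa$, then $|p|\lesssim\ell\lesssim1/N$, and $(1-\kappa)s^+\ge U-|p|$ suffices. Otherwise

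$$
(1-\kappa)s^+-U\ \ge\ (1-\mu)-\kappa-|p|\ \ge\ \frac{K\ell}{4C_1}-|p|\ \gtrsim\ K\ell\ \gtrsim\ K^2\ell^2\ \gtrsim\ Np^2.
$$

This proves (12).

In both cases $\Gamma^+(0)=\hat G^+\mu^+>0$. So the new point is trapped, and $0<U^+<s^+$. ∎

The exponent $2/3$ comes from balancing two ways to double $s$. The method can pass about $N$ sides of the polygon a few at a time. It can also stay farther from the polygon and take about $(n/N)^2$ steps. We have chosen $N$ to make these numbers comparable.

## 5. The number of iterations

**Theorem 5.1.** For every $M\ge2$ there are positive constants $\delta$, $\eta$ and $n_0$ with the following property. Let $n\ge n_0$, let $1\le t\le\delta n^{1/3}$ be an integer, and let $0<\theta_0\le1$. In problem (8), every sequence of $M$-bounded primal steps from the starting point satisfies

$$
\theta^k<S,\quad\text{and hence}\quad \xi^Tx^k>\tfrac23\,\xi^Tx^0,\qquad\text{for all }k<\eta\,n^{2/3}t.
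$$

For $\theta_0=1$, all data and the starting point are integers with $O(t+\ln n)$ bits.

**Proof.** Let $T$ be the first index at which $s$ lies outside $[2N,S]=[2^{-t}s_0,2^ts_0]$. Since $\theta<s$, it is enough to show that $T\gtrsim Nt$ when $T$ is finite. By induction, Theorem 4.1 applies to each of the first $T$ steps.

Divide these steps into stages. A stage that begins at $s=\bar s$ ends when $s$ first leaves $[\bar s/2,2\bar s]$. Since $|p|\le s/2$, a complete stage changes $s$ by a factor of at most 4. A final incomplete stage changes it by a factor of at most 2. If there are $J$ complete stages, then $2\cdot4^J>2^t$, so $J\ge t/2$.

Suppose a complete stage has $k\le N$ steps, with increments $p_1,\dots,p_k$ in $s$. Throughout the stage $0<U<3\bar s$. Summing (12) gives $\sum_ip_i^2\lesssim\bar s^2/N$. Hence

$$
\bar s^2/4\le\Big(\sum_i|p_i|\Big)^2\le k\sum_ip_i^2\lesssim k\bar s^2/N.
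$$

Every complete stage therefore has $\gtrsim N$ steps, and $T\gtrsim Nt$. ∎

Already for $t=1$, the theorem gives $\Omega(n^{2/3})$ iterations on a problem whose entries are polynomial in $n$. For large $t$, however, the solutions of (8) are much larger than the starting point. A projective transformation removes this feature and turns the bound into one per bit of precision.

**Theorem 5.2.** For every $M\ge2$ there are positive constants $\delta$, $\eta$ and $n_0$ with the following property. If $n\ge n_0$ and $2^{-\delta n^{1/3}}\le\varepsilon\le n^{-2}$, there is a feasible problem (P) with $n$ variables, and a starting point $x^0$, such that

a) $Q$ is bounded, and the entries of the data and of $x^0$ are rationals with $O(\ln(1/\varepsilon))$ bits;

b) every feasible solution satisfies $x\le2x^0$; and

c) every sequence of $M$-bounded primal steps needs at least $\eta\,n^{2/3}\ln(1/\varepsilon)$ steps to reach $\xi^Tx\le\varepsilon\,\xi^Tx^0$.

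**Proof.** Take $\delta$ from Theorem 5.1, with $M^2$ in place of $M$. Let $t$ be the largest integer with

$$
15S^2=60\cdot16^tN^2<1/\varepsilon.
$$

Since $N^2\le\varepsilon^{-2/3}$, we have $t\gtrsim\ln(1/\varepsilon)$ for large $n$. Also $t\le\delta n^{1/3}$.

Take $\theta_0:=1/(10S)$ in (8), and transform $x$ to $\tilde x:=x/\tau$, where $\tau:=\theta+\theta_0$. The linear function $\psi(x):=(\theta+\zeta)/(3S)$ equals 1 on $Q$. Hence the image of $Q$ is

$$
\tilde Q=\{\tilde x>0:\ A\tilde x=\psi(\tilde x)\,b,\ \ \tilde\theta+\theta_0\psi(\tilde x)=1\},
$$

and $\psi(\tilde x)=1/\tau$. With infeasibility $\tilde\zeta$ and objective zero, this is a problem of the form (P), and (a) holds.

At a feasible solution $\tau>3S$, while $\tau=2\theta_0$ at the start. Every original variable other than $\theta$ starts at a value of at least 1 and never exceeds $20S^2$. For these variables

$$
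\tilde x_j/\tilde x_j^0\le20S^2\cdot2\theta_0/(3S)<2.
$$

Also $\tilde\theta\le1=2\tilde\theta^0$. This proves (b).

Now consider an $M$-bounded primal step in $\tilde Q$, with coefficient $\tilde\alpha$. Since $\psi$ has nonnegative coefficients, $\tau$ changes by a factor of at most $M$. The corresponding step in $Q$ is therefore $M^2$-bounded.

A hidden direction $h$ for $Q$ has zero $\theta$- and $\zeta$-components, so it is also hidden for $\tilde Q$. Define $\alpha$ by $1+\alpha=(1+\tilde\alpha)\tau^+/\tau$. Then $w_j=(\tau^+/\tau)\tilde w_j$, and (4) in $\tilde Q$ implies (4) in $Q$. Thus the step in $Q$ is primal.

By Theorem 5.1, $\theta<S$ for $\gtrsim n^{2/3}t$ steps. During these steps $\tilde\zeta\ge1$, whereas $\tilde\zeta^0\le3S/(2\theta_0)=15S^2<1/\varepsilon$. This proves (c). ∎

The repeated constraint can be avoided in all our examples. Replace its copies by separate nonnegative variables, initially equal, whose average is $u$. The three primal directions are invariant under permutations of these variables. The variables therefore stay equal, and the iterates are the same as before.

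## 6. A fourth direction

We finish by checking that the examples are hard only because of the restriction on directions. Let $Q$ be bounded, and let $\Phi$ be a self-concordant barrier with parameter $\nu\ge2$. Define the symmetry of $Q$ about the starting point by

$$
\omega:=\sup\{\lambda:\ x^0+\lambda(x^0-x)\in Q\text{ for all }x\in Q\}.
$$

We use the following result of Nesterov and Nemirovskii [12]; see also Renegar [14, section 2.4]. Started at $x^0$, the two-stage barrier method minimizes a linear function over $Q$, to within $\varepsilon$ times its range, in $O(\sqrt\nu\ln(\nu/(\varepsilon\omega)))$ Newton steps. Each step has local norm at most $1/2$. The first stage approaches the analytic center by following the minimizers of $\Phi(x)-\lambda g(x^0)^Tx$ as $\lambda$ decreases from 1. The second stage follows the central path.

Apply this method to the infeasibility, assumed nonnegative on $Q$ with infimum zero. Its range is at most $1+1/\omega$ times its initial value. So the method reduces it by the factor $\varepsilon$ in

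$$
O\big(\sqrt\nu\,\ln(\nu/(\varepsilon\omega))\big) \tag{18}
$$

steps. These steps satisfy (1) with just one more term, a multiple of $g(x^0)$. For linear programs they are 2-bounded.

The first stage can instead be carried out by damped Newton steps for $\Phi$, of local norm at most $1/2$. Until the center is approached, each such step decreases $\Phi$ by a constant, and $\Phi(x^0)-\min\Phi\le\nu\ln(1+1/\omega)$ [12]. All the steps are then primal, and their number is

$$
O\big(\nu\ln(2/\omega)+\sqrt\nu\,\ln(\nu/(\varepsilon\omega))\big). \tag{19}
$$

In the example of section 3, $\nu=n+2$ and $\omega\ge4^{-t}/(4n)$. For $t\ge\ln n$, Theorem 3.1 and (19) show that the least number of primal steps needed to halve the infeasibility is $\Theta(nt)$. With the fourth direction, $O(\sqrt n\,t)$ steps suffice. In particular, the first term of (19) cannot be improved by any choice of coefficients and step sizes.

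In the linear programs of section 5, $\nu=n$. In Theorem 5.1 with $\theta_0=1$, and in Theorem 5.2, no variable exceeds $40S^2$ times its initial value, so $\omega\ge1/(40S^2)$. On the problem of Theorem 5.2, (18) therefore gives $O(\sqrt n\ln(1/\varepsilon))$ bounded steps with four directions, while $\Omega(n^{2/3}\ln(1/\varepsilon))$ bounded steps are necessary with three.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] K.M. Anstreicher, "A combined phase I–phase II scaled potential algorithm for linear programming," *Mathematical Programming* 52 (1991) 429–439.

[3] K.M. Anstreicher, "On the performance of Karmarkar's algorithm over a sequence of iterations," *SIAM Journal on Optimization* 1 (1991) 22–29.

[4] D.A. Bayer and J.C. Lagarias, "The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories," *Transactions of the American Mathematical Society* 314 (1989) 527–581.

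[5] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[6] R.M. Freund, "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function," *Mathematical Programming* 51 (1991) 203–222.

[7] C.C. Gonzaga, "Polynomial affine algorithms for linear programming," *Mathematical Programming* 49 (1990) 7–21.

[8] C.C. Gonzaga, "Search directions for interior linear-programming methods," *Algorithmica* 6 (1991) 153–181.

[9] D. den Hertog and C. Roos, "A survey of search directions in interior point methods for linear programming," *Mathematical Programming* 52 (1991) 481–509.

[10] J. Ji and Y. Ye, "A complexity analysis for interior-point algorithms based on Karmarkar's potential function," *SIAM Journal on Optimization* 4 (1994) 512–520.

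[11] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] M.J.D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

[14] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[15] M.J. Todd, "Combining phase I and phase II in a potential reduction algorithm for linear programming," Technical Report No. 907, School of Operations Research and Industrial Engineering, Cornell University, 1990 (revised 1991).

[16] M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.

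[17] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Mathematical Programming* 50 (1991) 239–258.

[18] Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.
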